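# Do data-dependent bounds for SVM's need margins?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart showed that under label noise several standard margin-based and sparsity-based bounds for support vector machines (SVM's) stay away from the true risk, however large the sample is. He also dismissed the training error, because the decision functions of an SVM with universal kernel form a class of infinite VC-dimension. We prove that the training error nevertheless works. For Gaussian and related kernels on $\mathbb{R}^d$ it obeys, for every distribution and with high probability, a two-sided bound of Vapnik–Chervonenkis type without any margin term. On a fixed bounded domain the role of the VC-dimension is played by a polylogarithmic quantity. The bound is optimal up to logarithmic factors.

For the squared hinge loss we also show that the training error converges to the risk, uniformly over all distributions, for every universal kernel.

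## 1 Introduction

A bound on the risk of a decision function $f_T$ should hold for every distribution $P$, and it should be close to that risk. Steinwart [15] showed that well-known bounds for SVM's, based on margin errors, margin deviations or the number of support vectors, fail the second requirement when the labels are noisy. For the squared hinge loss he identified the plain training error as the only risk functional that could succeed. He then argued that its distribution-independent convergence to the risk would require the class $\mathcal{F}$ of all SVM decision functions to have finite VC-dimension. For universal kernels on infinite sets this dimension is infinite.

Later work sharpened the probabilistic terms but kept the margins. Tight margin bounds for halfspaces are now available (cf. [10] and [13]), and the realizable hard margin SVM is treated in [11]. Campi and Garatti [4] derive two-sided bounds from the number of support vectors, but these estimate the probability of a margin violation rather than the risk. For Gaussian kernels, Zhou [18] and Belkin [1] showed that balls of the reproducing kernel Hilbert space have polylogarithmic complexity at every positive scale. This yields almost parametric bounds for Lipschitz losses, while the signs of these functions still have infinite VC-dimension. Finally, Gastpar et al. proved that algorithm-independent bounds cannot be uniformly tight on such classes [8], and asked which algorithms have uniformly tight bounds [9]. We know of no earlier positive answer for an SVM with universal kernel on an infinite domain.

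We give such an answer. For the Gaussian kernel on a bounded subset of $\mathbb{R}^d$, the hinge or squared hinge loss, and any regularization parameter $\lambda\le1$, we prove that with probability at least $1-\delta$

$$\Big|\sqrt{\text{risk of }f_T}-\sqrt{\text{training error of }f_T}\Big|\;\le\;C\,\frac{\ln^{4d}\big(en/(\lambda\delta)\big)}{\sqrt n}\,.$$

Here $n$ is the sample size, and nothing is assumed about the distribution. The resulting bound tends to the Bayes risk whenever the SVM is consistent and $\lambda$ decreases at most polynomially. Thus the VC-dimension obstructs simultaneous convergence on all of $\mathcal F$, but not convergence for the function that is actually trained.

The idea is that $f_T$ has the same sign as a polynomial of low degree, except where $|f_T|$ is very small. If this exceptional set is concentrated near a few points, interpolation at these points improves the approximation. If it is spread out and has noticeable mass, then the optimal value of the SVM problem is strictly larger for $T$ than for very many training sets obtained by exchanging samples. By symmetry this is improbable. Counting the splits of a pooled sample is a familiar device for constrained problems (cf. [7] and [11]). Here it is applied to the optimal value in order to exclude small margins.

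## 2 Preliminaries

Let $Y:=\{-1,1\}$ and $\operatorname{sign}0:=1$. For a Borel probability measure $P$ on $X\times Y$ with marginal $P_X$ we write $\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y)$ for the risk and $\mathcal R_P$ for the Bayes risk. The training error on $T=((x_1,y_1),\dots,(x_n,y_n))$ is denoted by $\hat{\mathcal R}_T(f)$.

Let $k$ be a kernel with reproducing kernel Hilbert space $H$ and feature map $\Phi(x)=k(x,\cdot)$. A continuous kernel on a compact space is *universal* if $H$ is dense in $C(X)$. For $p\in\{1,2\}$ and $0<\lambda\le1$ we put $L(t):=\max\{0,1-t\}^p$ and

$$J_T(f):=\lambda n\|f\|_H^2+\sum_{i=1}^nL\big(y_if(x_i)\big),\qquad V(T):=\min_fJ_T(f).$$

As in [15], the algorithm that returns the minimizer $f_T$ is called the $p$-norm soft margin classifier ($p$-SMC).

A kernel on $\mathbb R^d$ with width $\sigma>0$ is of *analytic type* if

$$k(x,x')=\int e^{i\langle\omega,x-x'\rangle/\sigma}\rho(\omega)\,d\omega$$

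for an even probability density $\rho$ such that, for some $\beta\ge1$ and $0<a\le1$,

$$\rho(\omega)\ge a\,e^{-|\omega|^\beta/a}\quad\text{for all }\omega,\qquad\int e^{a|\omega|^\beta}\rho(\omega)\,d\omega\le1/a.\tag{1}$$

Examples are the Gaussian kernel ($\beta=2$) and the inverse multiquadrics $(1+|x-x'|^2/\sigma^2)^{-s}$, $s>0$ ($\beta=1$, cf. [17, Thm. 8.15]). For $\sigma=1$ the space $H$ consists of the real functions

$$f(x)=\int e^{i\langle\omega,x\rangle}\tilde f(\omega)\,d\omega\qquad\text{with}\qquad\|f\|_H^2=\int|\tilde f|^2/\rho<\infty .$$

In particular $\|f\|_\infty\le\|\tilde f\|_1\le\|f\|_H$.

For these kernels we also allow an unpenalized offset $b$, and then $\|f\|_H$ means $\|f-b\|_H$. Any measurable choice of the minimizer may be used, except that we take $b=y_1$ if all labels agree. Since $J_T(0)=n$ we have $\|f_T\|_H\le\lambda^{-1/2}$. Moreover $|b|\le1+\|f_T\|_H$, since otherwise a smaller $|b|$ would decrease $J_T$. Hence

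$$\|f_T\|_\infty\le\|f_T\|_H+|b|\le B:=3/\sqrt\lambda .$$

For kernels of analytic type, $C$ and $c$ denote positive constants that depend only on $d,a,\beta$ and may change from line to line. Let $\ell(\lambda):=\ln(16/\lambda)$ if $\beta=1$, and $\ell(\lambda):=\ln(16/\lambda)/\ln\ln(16/\lambda)$ if $\beta>1$. For $0<\delta<1$ we define

$$\Lambda:=\lceil6\ln(en/\delta)\rceil,\qquad D:=\Lambda\big(\ell(\lambda)+\Lambda^7\big)^d .$$

Finally, we recall the relative deviation inequalities of Vapnik and Chervonenkis (cf. [2, Thm. 5.1]). Let $\hat P$ be the empirical measure of $m\le n$ independent samples from $P$, and let $\mu:=(P+\hat P)/2$. If a class of sets has VC-dimension at most $v\ge1$, then with probability at least $1-e^{-\Lambda}$ all its members $E$ satisfy

$$|P(E)-\hat P(E)|\le C\sqrt{v\Lambda\,\mu(E)/m}.\tag{2}$$

## 3 Some results on the distribution of small margins

All our bounds rest on the two theorems of this section. The first says that on a small cube $f_T$ can be approximated by a polynomial with small *relative* error, outside a set of small mass.

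**Theorem 1.** *Let $k$ be of analytic type with $\sigma=1$, and let $p\in\{1,2\}$. There is a constant $r_0\in(0,1]$, depending only on $d,a,\beta$, with the following property. Let $Q$ be a cube of diameter at most $r_0$ and $P$ a probability measure on $Q\times Y$. Let $T$ consist of $m\ge1$ independent samples from $P$, with empirical measure $\hat P$, and of $n-m$ fixed samples in $\mathbb R^d\times Y$. Put $\mu:=(P+\hat P)/2$.*

*Then with probability at least $1-5n^2e^{-\Lambda/2}$ there is a polynomial $h$ of degree at most $C(\ell(\lambda)+\Lambda^7)$ with*

$$\mu_X\Big(|f_T-h|>\tfrac12|f_T|\Big)\le C\Big(\sqrt{\mathcal R_\mu(f_T)D/m}+D/m\Big),$$

*and moreover*

$$\Big|\sqrt{\mathcal R_P(f_T)}-\sqrt{\mathcal R_{\hat P}(f_T)}\Big|\le C\sqrt{D/m}.\tag{3}$$

No absolute margin $\gamma>0$ fixed in advance could serve the same purpose. Indeed, let $P$ be pure label noise on a small ball, let $n$ be even, and omit the offset. The labels are balanced with probability of order $n^{-1/2}$. The inequality $L(t)\ge1-pt$ gives $\|f_T\|_H\le p\,\|\sum_iy_i\Phi(x_i)\|_H/(\lambda n)$, and for balanced labels this tends to $0$ with the radius of the ball. All samples are then $\gamma$-margin errors, although the risk is $1/2$.

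The second result concerns the 2-SMC and needs no smoothness.

**Theorem 2.** *Let $X$ be a compact metric space and $k$ a continuous kernel with $k(x,x)>0$ for all $x$. For every $\lambda$ there is a constant $C_{k,\lambda}$ such that the 2-SMC without offset satisfies*

$$\mathbb E_{T\sim P^n}\,P_X\big(|f_T|\le\tau\big)\le C_{k,\lambda}\,\frac{1+n\tau}{\sqrt n}$$

*for all $P$, all $n\ge1$ and all $\tau\ge0$.*

For potential function rules, whose decision functions are sums of independent terms, anti-concentration was already used by Devroye and Wagner [5] to analyze error estimates. SVM decision functions have no such form. Both theorems are proved in the last section.

## 4 Margin-free bounds for kernels of analytic type

Let $\mathcal N_\sigma(T)$ be the number of cubes $\sigma(j+[0,1)^d)$, $j\in\mathbb Z^d$, that contain an input of $T$. Our main result is the following.

**Theorem 3.** *Let $k$ be of analytic type with width $\sigma$. Consider the $p$-SMC, $p\in\{1,2\}$, with or without offset. For all Borel probability measures $P$ on $\mathbb R^d\times Y$, all $n\ge1$, $0<\lambda\le1$ and $0<\delta<1$ we have*

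$$P^n\Big(T:\Big|\sqrt{\mathcal R_P(f_T)}-\sqrt{\hat{\mathcal R}_T(f_T)}\Big|\le\varepsilon(T)\Big)\ge1-\delta,\qquad\text{where }\ \varepsilon(T):=C\sqrt{\frac{\mathcal N_\sigma(T)\,D}{n}} .$$

*Proof.* By rescaling we may assume $\sigma=1$. We divide each unit cube into at most $C$ cubes $Q$ of diameter at most $r_0$. Let $\pi_Q$ and $\hat\pi_Q$ be their true and empirical masses, and let $O\le C\mathcal N_1(T)$ be the number of occupied ones. Let $R_Q$ and $\hat R_Q$ be the risk and the training error of $f_T$ conditional on $Q$, set to $0$ if undefined. The triangle inequality in $\ell_2$ gives

$$\Big|\sqrt{\mathcal R_P(f_T)}-\sqrt{\hat{\mathcal R}_T(f_T)}\Big|\le\Big(\sum_Q\hat\pi_Q\big(\sqrt{R_Q}-\sqrt{\hat R_Q}\big)^2\Big)^{1/2}+\Big(\sum_Q\big(\sqrt{\pi_Q}-\sqrt{\hat\pi_Q}\big)^2\Big)^{1/2}.$$

We condition on the cube of every sample. For an occupied $Q$ we condition further on the samples outside $Q$ and apply Theorem 1 with $m=n\hat\pi_Q$. By a union bound, the first sum is at most $C\,OD/n$ except with probability $5n^3e^{-\Lambda/2}$.

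For the second sum let $s:=\sum_Q\min\{n\pi_Q,1\}$, so that $\mathbb EO\ge s/2$. The function $O$ is self-bounding, and hence $P^n(O\le\mathbb EO/2)\le e^{-\mathbb EO/8}$ (cf. [3, Thm. 6.12]). Therefore $s\le4O+16\Lambda$ except with probability $e^{-\Lambda}$.

At most $s\le n$ cubes have $\pi_Q\ge1/n$. By (2), each of them contributes at most $C\Lambda/n$. The union of the other cubes has true mass at most $s/n$ and, by (2), empirical mass at most $C(s+\Lambda)/n$. These cubes contribute at most the sum of the two masses. The second sum is thus at most $C\Lambda^2O/n\le C\,OD/n$.

The total probability of failure is at most $5n^3e^{-\Lambda/2}+(n+2)e^{-\Lambda}\le\delta$. □

Theorem 3 gives the data-dependent bound

$$\mathcal R_P(f_T)\le\hat{\mathcal R}_T(f_T)+2\varepsilon(T)\sqrt{\hat{\mathcal R}_T(f_T)}+\varepsilon(T)^2,\tag{4}$$

whose right side exceeds the risk by at most $4\varepsilon(T)+4\varepsilon(T)^2$. In particular, zero training error implies a risk of at most $C\mathcal N_\sigma(T)D/n$, whatever the margins and the number of support vectors are. We also obtain a bound that is suitable in the sense of [15].

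**Corollary 1.** *Let $X\subset\mathbb R^d$ be bounded, let $\delta_n:=n^{-2}$, and let $\lambda_n,\sigma_n\in(0,1]$ satisfy $\sigma_n^{-d}\ln^{8d}(n/\lambda_n)/n\to0$. Then for every $P$ on $X\times Y$, with probability at least $1-n^{-2}$, the bound (4) holds and exceeds the risk by at most a null sequence that does not depend on $P$. If the SVM is consistent for $P$, the bound tends to $\mathcal R_P$ in probability.*

*Proof.* We have $D\le C\ln^{8d}(en/\lambda_n)$, and $\sigma_n^d\mathcal N_{\sigma_n}(T)$ is bounded in terms of $X$. □

For example, take a Gaussian kernel of fixed width on a compact set and $\lambda_n\to0$ with $\lambda_n\ge n^{-1/5}$. Both SMC's are then universally consistent (cf. [15] and [16]). So (4) tends to the Bayes risk for every distribution. This includes distributions with regions of heavy or pure noise, which cause the failures of margin bounds found in [15].

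Theorem 3 also allows model selection without a validation set. Let $\Gamma$ be a finite set of pairs $(\lambda,\sigma)$, replace $\delta$ by $\delta/|\Gamma|$, and choose the pair that minimizes the right side of (4). With probability at least $1-\delta$, the resulting classifier has risk at most $\min_\Gamma\big(\sqrt{\mathcal R_P(f_T)}+2\varepsilon(T)\big)^2$.

The next proposition shows that Theorem 3 cannot in general be improved by more than powers of $\Lambda$.

**Proposition 1.** *In the situation of Theorem 3 let $n\ge C$, $\lambda\le n^{-5}$ and $\mathcal N\in\mathbb N$. Then there is a $P$ such that $\mathcal N_\sigma(T)\le\mathcal N$ almost surely and*

$$\mathbb E_{T\sim P^n}\big(\mathcal R_P(f_T)-\hat{\mathcal R}_T(f_T)\big)\ge c\,\min\Big\{1,\sqrt{\mathcal N\ell(\lambda)^d/n}\Big\}.$$

We have not optimized the constants or the powers of $\Lambda$. As they stand, they are too large for numerical use at ordinary sample sizes. Note also that Theorem 3 concerns exact minimizers.

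## 5 Margin-free bounds for arbitrary kernels

Every universal kernel satisfies $k(x,x)>0$. The following theorem therefore establishes, for all universal kernels, the convergence that was considered impossible in [15, Sect. 4].

**Theorem 4.** *Under the assumptions of Theorem 2 there is a constant $C'_{k,\lambda}$ such that for all $P$ and all $n$*

$$\mathbb E_{T\sim P^n}\big|\mathcal R_P(f_T)-\hat{\mathcal R}_T(f_T)\big|\le C'_{k,\lambda}\,n^{-1/4}.$$

*Proof.* Constants in this proof depend on $k$ and $\lambda$. Let $\varphi_+$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\tau,\infty)$, and be linear in between. Put $\varphi_-(t):=\varphi_+(t+\tau)$. Let $f_P$ minimize $\lambda\|f\|_H^2+\mathbb E_PL(yf(x))$ and define

$$\Delta(\varrho):=\max_\pm\ \sup_{\|f-f_P\|_H\le\varrho}\big|(\mathbb E_{\hat P}-\mathbb E_P)\,\varphi_\pm(yf(x))\big| .$$

The classification loss lies between $\varphi_-$ and $\varphi_+$, and hence

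$$\big|\mathcal R_P(f_T)-\hat{\mathcal R}_T(f_T)\big|\le P_X(|f_T|\le\tau)+\Delta\big(\|f_T-f_P\|_H\big).$$

Symmetrization and contraction (cf. [3, Ch. 11]) give $(\mathbb E\Delta(\varrho)^2)^{1/2}\le C(1+\varrho/\tau)/\sqrt n$. By (10) below, $\lambda\|f_T-f_P\|_H$ is at most the norm of an average of $n$ independent, bounded and centered vectors. Thus $\mathbb E\|f_T-f_P\|_H^4\le C/n^2$. We split at the radii $2^j/\sqrt n$ and use the Cauchy–Schwarz and Markov inequalities to obtain

$$\mathbb E\,\Delta\big(\|f_T-f_P\|_H\big)\le C\sum_{j\ge0}4^{-j}\Big(\frac1{\sqrt n}+\frac{2^j}{n\tau}\Big).$$

The assertion follows from Theorem 2 with $\tau=n^{-3/4}$. □

For a universal kernel, choose $\lambda_n\to0$ so slowly that $\lambda_n\ge n^{-1/5}$ and $C'_{k,\lambda_n}\le n^{1/8}$ for large $n$. By Markov's inequality, $\hat{\mathcal R}_T(f_T)+n^{-1/16}$ then bounds the risk of the 2-SMC with confidence $1-n^{-1/16}$. This bound tends to the Bayes risk for every $P$.

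For the 1-SMC, on the other hand, some condition on the kernel is needed.

**Proposition 2.** *There are a universal kernel on a compact metric space and distributions $P_n$ such that the 1-SMC without offset and with $\lambda=1/8$ satisfies*

$$P_n^n\big(T:\hat{\mathcal R}_T(f_T)=0\text{ and }\mathcal R_{P_n}(f_T)=1/4\big)\to1.$$

We do not know whether the training error of the 1-SMC converges uniformly for kernels of finite smoothness such as the Matérn kernels.

## 6 Proofs

The proof of Theorem 1 needs four lemmas. In them $\sigma=1$, $Q$ is a cube of diameter at most $r_0\le1$, and by translation $0\in Q$. A *weight of order $M$* is a product of at most $M$ factors $|x-\xi|^2$ with $\xi\in Q$. Weights take values in $[0,1]$ on $Q$.

The first lemma is an error estimate for Kergin interpolation [12]. We obtain it from plane waves as in [14].

**Lemma 1.** *The constant $r_0$ can be chosen such that the following holds. If $\|f\|_H\le B$, $W$ is a weight of order $M\ge1$ and $N\ge4M$, then there is a polynomial $h$ of degree less than $N$ with*

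$$|f-h|\le B\,e^{-N}N^{-(1-1/\beta)N}\,W\qquad\text{on }Q.$$

*Proof.* An offset can be added to $h$, so we assume there is none. Choose $\xi_1,\dots,\xi_N\in Q$ by listing the center of each factor of $W$ twice and adding arbitrary further points. Then $\prod_j|x-\xi_j|\le r_0^{N/2}W(x)$ on $Q$.

Let $h_\omega$ be the Hermite interpolation polynomial of $t\mapsto e^{it}$ at the nodes $\langle\omega,\xi_j\rangle$. Divided differences of order $j$ of $e^{it}$ are continuous in the nodes and bounded by $1/j!$. Newton's formula therefore gives

$$\big|e^{i\langle\omega,x\rangle}-h_\omega(\langle\omega,x\rangle)\big|\le\frac{|\omega|^N}{N!}\prod_j|x-\xi_j| .$$

It also shows that $h(x):=\operatorname{Re}\int h_\omega(\langle\omega,x\rangle)\tilde f(\omega)\,d\omega$ is a well-defined polynomial of degree less than $N$. By (1),

$$\int|\omega|^N|\tilde f|\le B\Big(\int|\omega|^{2N}\rho\Big)^{1/2}\le B\,C^NN^{N/\beta}$$

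with some $C\ge1$. Since $N!\ge(N/e)^N$, we may take $r_0:=(e^2C)^{-2}$. □

The second lemma estimates what is gained by retraining after an exchange of samples. The kink of the hinge loss is the obstacle here. We avoid it by moving in a direction that almost vanishes where $f_T=\pm1$.

**Lemma 2.** *There is an integer $q\ge2$, depending only on $a$ and $\beta$, with the following property. For every $M\ge2$ there are a function $\phi:Q\to[5/6,1]$ and a number $\gamma\in(0,1]$ with*

$$\ln(1/\gamma)\le C\big(\ln(en/\lambda)+M\ln M\big)$$

*such that the following holds for all weights $W$ of order $M$. Let $f:=f_T$, and let $T'$ arise from $T$ by replacing some samples in $Q\times Y$ by equally many samples in $Q\times Y$. Put*

$$S:=\sum\pm\,y\,\big(1+yf(x)\big)L\big(yf(x)\big)\,\phi(x)W(x),$$

*where the sum runs over the inserted samples $(+)$ and the removed samples $(-)$. Then*

$$V(T')\le J_{T'}(f)-\gamma\min\{1,|S|\}^q .$$

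*Proof.* Let $M':=2M+1$ and $\operatorname{sinc}t:=\sin(t)/t$. On $\mathbb R^d$ we define

$$\phi(x):=\prod_{l=1}^d\operatorname{sinc}\big(x^{(l)}/M'\big)^{M'},\qquad\psi:=\phi W,$$

where $x^{(l)}$ are the coordinates of $x$. On $Q$ we have $1\ge\phi\ge1-|x|^2/6\ge5/6$. Moreover $W(x)\le\prod_l(1+|x^{(l)}|)^{2M}$ and $(1+|t|)\,|\operatorname{sinc}(t/M')|\le1+M'$. Hence $\|\psi\|_\infty$ and $\|\psi\|_2$ are at most $\Psi:=e^{CM\ln M}$. The Fourier transform of $\psi$ is supported in $[-1,1]^d$.

Put $g_0:=(1-f^2)\psi$ and $s(x,y):=y(1+yf(x))\psi(x)$. Then $|s|\le2B\Psi$ and $1-y(f+tg_0)=(1-yf)(1-ts)$. For $|t|\le1/(2B^2\Psi)$ we thus have

$$L\big(y(f+tg_0)\big)=L(yf)\,(1-ts)^p .\tag{5}$$

Since $g_0$ need not belong to $H$, we approximate it. Let $G:=2B^2\Psi/\sqrt a$. For $0<\eta\le1$ define $\Omega$ by $e^{a\Omega^\beta/2}=G/\eta$. Let $f_\Omega$ arise from $f$ by restricting $\tilde f$ to $|\omega|\le\Omega$ and keeping the offset. Then $\|f_\Omega\|_\infty\le B$, and (1) gives $\|f-f_\Omega\|_\infty\le Ba^{-1/2}e^{-a\Omega^\beta/2}$. So $g:=(1-f_\Omega^2)\psi$ satisfies

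$$\|g-g_0\|_\infty\le\eta,\qquad\|g_0\|_\infty,\ \|g\|_\infty,\ \|g\|_2\le B^2\Psi .$$

Its Fourier transform is supported in $|\omega|\le2\Omega+\sqrt d$. The lower bound in (1) now yields $g\in H$ and

$$\|g\|_H^2\le C\,e^{4^\beta\Omega^\beta/a}G^2\le C(G/\eta)^{q_0},\qquad q_0:=\lceil2+2\cdot4^\beta/a^2\rceil .$$

We have $L(yf)\le4B^2$, and $L$ is $6B$-Lipschitz on $[-B-1,\infty)$. By (5), every training set $T''$ of length $n$ therefore satisfies

$$\big|J_{T''}(f+tg)-J_{T''}(f)-t\,\alpha(T'')\big|\le\mathcal E(t):=\Theta t^2+6nB\eta|t|$$

for $|t|\le1/(2B^2\Psi)$. Here

$$\alpha(T''):=2\lambda n\langle f-b,g\rangle_H-p\sum_{(x,y)\in T''}L(yf(x))\,s(x,y),$$

and $\Theta:=Cn(G/\eta)^{q_0}$ is chosen such that $\Theta\ge n(\|g\|_H^2+16B^4\Psi^2)$.

Since $f$ minimizes $J_T$, we have $|t\,\alpha(T)|\le\mathcal E(t)$. Furthermore $\alpha(T')=\alpha(T)-pS$. If $t$ has the sign of $S$, we obtain

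$$V(T')\le J_{T'}(f)-|tS|+2\mathcal E(t).$$

We may assume $\zeta:=\min\{1,|S|\}>0$. The choices $\eta:=\zeta/(24nB)$ and $|t|:=\zeta/(8\Theta)$ are admissible and give $V(T')\le J_{T'}(f)-\zeta^2/(32\Theta)$. This is the assertion with $q:=q_0+2$ and $1/\gamma:=32Cn(24nBG)^{q_0}$. □

To prevent cancellation in $S$ we need weights whose values at typical points are far apart. Let $\kappa:=16n$. We say that $x$ and $x'$ *collide* under $W$ if $W(x)$ and $W(x')$ are positive and their ratio lies in $[1/\kappa,\kappa]$.

**Lemma 3.** *Let $\nu$ be a probability measure on $Q$, $W$ a weight and $r\in\mathbb N$. Then there is a weight $W'$ of order $\Lambda r^2$ such that two independent points from $\nu$ collide under $WW'$ with probability at most $20^d/r$.*

*Proof.* Draw $x,x',\xi_1,\dots,\xi_r$ from $\nu$ and $e_1,\dots,e_r$ uniformly from $\{1,\dots,r\}$, all independently. Put $W':=\prod_i|\cdot-\xi_i|^{2\Lambda e_i}$. It suffices to bound the probability of a collision for this random weight.

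We say that $\xi$ *separates* $x$ and $x'$ if one of the distances $|x-\xi|$, $|x'-\xi|$ is at least twice the other. This holds whenever $\xi$ is within $|x-x'|/3$ of $x$ or $x'$.

Suppose that some $\xi_i$ separates $x$ and $x'$. If $WW'$ vanishes at $x$ or $x'$, there is no collision. Otherwise the logarithm of the ratio of the two values is an affine function of $e_i$, with slope of modulus at least $2\Lambda\ln2>2\ln\kappa$. A collision then has conditional probability at most $1/r$.

It remains to bound the probability that no $\xi_i$ separates. Among the $r+2$ sampled points, call a point other than $x$ a *partner* if no third point separates it from $x$. If $x$ occurs twice, there is at most one partner. Otherwise let $\varrho>0$ be the distance from $x$ to its nearest neighbour. All partners lie within $3\varrho$ of $x$, and any two of them are more than $\varrho/3$ apart. Comparing volumes shows that there are at most $19^d$ partners. By symmetry, $x'$ is a partner with probability at most $19^d/(r+1)$. □

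Let $z_1,\dots,z_m$ be the random samples of $T$. Let $I\subset\{1,\dots,m\}$, and let $z'$ be a finite sequence in $Q\times Y$. We call $(I,z')$ *dominated* if $V$ strictly decreases whenever one or more of the $z_i$, $i\in I$, are replaced by equally many entries of $z'$, each entry being used at most once. For $K>0$ we define

$$\Xi_K(T):=\sum_I\sum_{l\ge0}\Big(\frac Km\Big)^{|I|}\frac{K^l}{l!}\,P^l\big(z':(I,z')\text{ is dominated}\big).$$

**Lemma 4.** *We have $\mathbb E\,\Xi_K(T)\le(1+K)e^K$.*

*Proof.* Fix $l$ and a set $I$ with $|I|=i$. The $i+l$ points in question are i.i.d. and independent of the other samples. Domination means that, among the $\binom{i+l}{i}$ ways of putting $i$ of them into the training set, the actual one gives the strictly largest value of $V$. This has probability at most $1/\binom{i+l}{i}$. Since $\binom mi\le m^i/i!$, we find

$$\mathbb E\,\Xi_K(T)\le\sum_{i,l\ge0}\frac{K^{i+l}}{(i+l)!}=(1+K)e^K.\qquad\square$$

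**Proof of Theorem 1.** Put $r:=128\cdot20^d\Lambda^2$ and $M:=\Lambda^2r^2\le C\Lambda^6$. Take $q$, $\phi$ and $\gamma$ from Lemma 2, and define

$$\gamma_j:=\gamma\,\kappa^{-(q+1)(j+1)},\qquad j=0,\dots,\Lambda .$$

Then $\ln(2B/\gamma_\Lambda)\le C(\ln(1/\lambda)+\Lambda^7)$. We apply Lemma 1 to the weights $W^q$. It gives a deterministic $N$ with $4qM\le N\le C(\ell(\lambda)+\Lambda^7)$ such that, for every $T$ and every weight $W$ of order $M$, some polynomial $h$ of degree at most $N$ satisfies

$$|f_T-h|\le\tfrac12\gamma_\Lambda W^q\qquad\text{on }Q.\tag{6}$$

*The good event.* Let $\mathcal C$ consist of the subsets of $Q\times Y$ whose two slices each have the form $\{h>0\}$ or $\{h\ge0\}$, with polynomials of degree at most $N$. Its VC-dimension is at most $CN^d$. We use (2), and for each $K$ we use Lemma 4 with Markov's inequality. This shows that with probability at least $1-5n^2e^{-\Lambda/2}$ both

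$$|P(E)-\hat P(E)|\le\epsilon\sqrt{\mu(E)}\qquad\text{for all }E\in\mathcal C\tag{7}$$

and

$$\Xi_K(T)<\tfrac12e^{K+\Lambda/2}\qquad\text{for }K=1,\dots,m\tag{8}$$

hold, where $\epsilon^2:=CD/m\ge\Lambda/m$. From now on we fix such a $T$ and write $f:=f_T$ and $\bar R:=\mathcal R_\mu(f)$.

*The sets of small margins.* Starting from $W_0:=1$ we define recursively

$$U_j:=\{x\in Q:|f(x)|<\gamma_jW_j(x)^q\},\qquad W_{j+1}:=W_jW_j'.$$

Here $W_j'$ is given by Lemma 3 for $W_j$ and $\nu=\mu_X(\cdot\,|\,U_j)$, and $W_j':=1$ if $\mu_X(U_j)=0$. The weights $W_0,\dots,W_\Lambda$ have order $M$, and the sets $U_j$ decrease. We claim that

$$\mu_X(U_\Lambda)\le u_0:=32\big(\epsilon\sqrt{\bar R}+\epsilon^2\big).\tag{9}$$

This implies the theorem. Indeed, take $h$ from (6) with $W=W_\Lambda$. Outside $U_\Lambda$ we have $|f-h|\le|f|/2$, which is the first assertion. In particular $f$ and $h$ have the same sign there. Applying (7) to the error set of $h$ gives

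$$|\mathcal R_P(f)-\mathcal R_{\hat P}(f)|\le2u_0+\epsilon\sqrt{\bar R+u_0}\le C\big(\epsilon\sqrt{\bar R}+\epsilon^2\big).$$

If $\bar R>\epsilon^2$, division by $\sqrt{\bar R}$ yields (3). Otherwise (3) is trivial.

Suppose now that (9) fails. Since $u_0\ge2^{-\Lambda}$, there is a $j<\Lambda$ with

$$u:=\mu_X(U_{j+1})>u_0\qquad\text{and}\qquad\mu_X(U_j)\le2u .$$

We write $W:=W_{j+1}$ and $\tau:=\gamma_{j+1}W^q$, and we take $h$ from (6) for this $W$. Since $\tau$ is a polynomial of degree at most $N$, the sets

$$E:=\{(x,y):yh(x)<2\tau(x)\},\qquad F:=\{(x,y):yh(x)\ge-2\tau(x)\}$$

and their complements belong to $\mathcal C$. We have $yf<3\tau$ on $E$ and $yf\ge-3\tau$ on $F$.

*Domination.* Call $(I,z')$ *admissible* if $z_i\in E$ for all $i\in I$ and all entries of $z'$ lie in $F$. We show that an admissible pair is dominated, provided that no two of its points with inputs in $U_j$ collide under $W$.

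Consider an exchange that leads from $T$ to $T'$. It involves at most $2n$ points. Since equally many are removed and inserted,

$$\Delta:=J_{T'}(f)-V(T)=\sum_{\text{removed}}\big(1-L(yf(x))\big)+\sum_{\text{inserted}}\big(L(yf(x))-1\big).$$

As $\tau\le1/9$, each term is at most $7\tau(x)$. Let $w$ be the largest value of $W$ at the exchanged points. If $w=0$, all terms are nonpositive and those of removed points are negative. Then $V(T')\le V(T)+\Delta<V(T)$.

Now let $w>0$ and put

$$v:=\kappa\gamma_{j+1}w^q=\gamma_j(w/\kappa)^q\le1/16 .$$

The positive terms of $\Delta$ add up to less than $v$. Suppose that some exchanged point has $|f(x)|>v$. Since $v\ge3\tau(x)$, it satisfies $yf(x)<-v$ if it is removed and $yf(x)>v$ if it is inserted. In both cases its term is less than $-v$. Hence $\Delta<0$, and again $V(T')<V(T)$.

In the remaining case all exchanged points have $|f(x)|\le v$. Those outside $U_j$ satisfy $\gamma_jW(x)^q\le\gamma_jW_j(x)^q\le v$, that is, $W(x)\le w/\kappa$. Hence $w$ is attained at a point of $U_j$. As there are no collisions in $U_j$, every other exchanged point has $W(x)\le w/\kappa$. The factors $(1+yf)L(yf)\phi$ in Lemma 2 lie in $[1/2,2]$, and therefore

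$$|S|\ge w/2-2n\cdot2w/\kappa=w/4 .$$

Lemma 2 gives $V(T')<V(T)+v-\gamma(w/4)^q\le V(T)$. This proves domination.

*Counting the dominated pairs.* Let $u':=\mu(E\cap F)$. Since $U_{j+1}\times Y\subset E\cap F$, we have $u'\ge u$. The complement $F^c$ is contained in $E$, and $yf<0$ on $F^c$. Hence $\mu(E)=u'+\mu(F^c)\le u'+\bar R$. Together with $u>u_0$ this gives

$$\epsilon^2\mu(E)\le uu'/16 .$$

By (7) we obtain

$$\hat P(E)+P(F)=1+\hat P(E)-P(F^c)\ge1+u'-\epsilon\sqrt{\mu(E)}\ge1+\tfrac34u'.$$

Let $K:=\lceil\Lambda/u\rceil$. Then $K\le2\Lambda/u\le2m\epsilon^2/u\le m$, and

$$\frac{K\hat P(E)}{2m}\le\frac{2\epsilon^2\mu(E)}{u}\le\frac{u'}8 .$$

Consider the measure on pairs $(I,z')$ under which $\Xi_K(T)$ is the mass of the dominated ones. The admissible pairs have total mass

$$Z:=(1+K/m)^{m\hat P(E)}\,e^{KP(F)} .$$

Using $\ln(1+t)\ge t-t^2/2$ we find $\ln Z\ge K(1+u'/2)\ge K+\Lambda/2$.

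Normalized by $Z$, the admissible pairs form a probability space. In it, each $i$ with $z_i\in E$ belongs to $I$ independently with probability at most $K/m$. The entries of $z'$ form an independent Poisson process with intensity $KP|_F$. The expected number of colliding pairs in $U_j$ is thus at most

$$(2K)^2\,\mu_X(U_j)^2\,\frac{20^d}{r}\le\frac{16K^2u^2}{128\Lambda^2}\le\frac12 .$$

So at least half of the admissible mass is dominated. This gives $\Xi_K(T)\ge Z/2\ge\frac12e^{K+\Lambda/2}$, which contradicts (8). Hence (9) holds. □

**Proof of Theorem 2.** Constants in this proof depend on $k$ and $\lambda$. For $z=(x,y)$ we write $v_z:=y\Phi(x)$. For a probability measure $\nu$ on $X\times Y$ let $f_\nu$ minimize $\lambda\|f\|_H^2+\mathbb E_\nu L(\langle f,v_z\rangle)$. It is characterized by

$$\lambda f_\nu=\mathbb E_\nu G_\nu,\qquad G_\nu(z):=\max\{0,1-\langle f_\nu,v_z\rangle\}\,v_z .$$

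Subtracting this equation for two measures $\nu$ and $\nu'$ gives

$$f_{\nu'}-f_\nu=\Sigma^{-1}\big(\mathbb E_{\nu'}G_\nu-\mathbb E_\nu G_\nu\big),\qquad\Sigma:=\lambda\,\mathrm{id}+\mathbb E_{\nu'}\big(\theta_z\,v_z\otimes v_z\big).\tag{10}$$

Here $\theta_z\in[0,1]$ is a difference quotient of $t\mapsto\max\{0,t\}$. It can be taken to be $1$ if $z$ has margin at most $1$ for both functions. Since $\|\Sigma^{-1}\|\le1/\lambda$, the map $\nu\mapsto f_\nu$ is continuous from the weak topology to $H$.

*A monotone exchange.* Let $\langle f_{\nu_0},v_{z_0}\rangle=0$. We claim that there are a number $c>0$, an open neighbourhood $\mathcal U$ of $\nu_0$, and disjoint open sets $Z_0\ni z_0$ and $Z_1$ such that

$$\nu(Z_1)\ge c\qquad\text{and}\qquad\big\langle v_z,\Sigma^{-1}\big(G_\nu(z')-G_\nu(z'')\big)\big\rangle\ge c\tag{11}$$

for all $\nu,\nu'\in\mathcal U$, all $z,z'\in Z_0$ and all $z''\in Z_1$.

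We have $G_{\nu_0}(z_0)=v_{z_0}$. Moreover, for every $\Sigma$ as above,

$$\langle v_{z_0},\Sigma^{-1}v_{z_0}\rangle\ge\frac{\|v_{z_0}\|^2}{\lambda+\max_xk(x,x)}>0 .$$

By continuity it therefore suffices to find a point $z_1\ne z_0$ in the support of $\nu_0$ with

$$\limsup_{\nu,\nu'\to\nu_0}\ \langle v_{z_0},\Sigma^{-1}G_{\nu_0}(z_1)\rangle\le0,$$

and to let $Z_1$ be a small neighbourhood of $z_1$.

If some point of the support has margin at least $1$, we take it as $z_1$. Then $G_{\nu_0}(z_1)=0$.

Otherwise the margins on the support are bounded away from $1$ by compactness. Then $\nu'(\theta_z\ne1)\to0$, so $\Sigma$ converges in norm to $\Sigma_0:=\lambda\,\mathrm{id}+\mathbb E_{\nu_0}(v_z\otimes v_z)$. In this case $f_{\nu_0}=\Sigma_0^{-1}\mathbb E_{\nu_0}v_z$, and hence $\mathbb E_{\nu_0}\langle v_{z_0},\Sigma_0^{-1}v_z\rangle=0$. So some $z_1$ in the support has $\langle v_{z_0},\Sigma_0^{-1}v_{z_1}\rangle\le0$, which forces $z_1\ne z_0$. As $G_{\nu_0}(z_1)$ is a positive multiple of $v_{z_1}$, the claim follows.

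*Anti-concentration.* The space of pairs $(\nu,z)$ is compact. Hence there is a $\tau_0>0$ such that finitely many of the sets $\mathcal U\times Z_0$ cover all pairs with $|\langle f_\nu,v_z\rangle|\le\tau_0$. For $\tau>\tau_0$ the theorem is trivial. It thus suffices to fix one triple $(\mathcal U,Z_0,Z_1)$ with $P(Z_0)>0$ and to bound

$$\int_{Z_0}P^n\big(\hat P\in\mathcal U,\ |\langle f_T,v_z\rangle|\le\tau\big)\,P(dz).\tag{12}$$

If $P(Z_1)<c/2$, Hoeffding's inequality bounds (12) by $e^{-nc^2/2}$.

Otherwise $\alpha:=\min\{P(Z_0),P(Z_1)\}\ge cP(Z_0)/2$, and $P$ dominates $\alpha P(\cdot|Z_0)+\alpha P(\cdot|Z_1)$. We can therefore generate $T$ as follows. Each index is *active* with probability $2\alpha$. An active index receives one candidate from $P(\cdot|Z_0)$ and one from $P(\cdot|Z_1)$, and a fair coin selects between them. The other samples are drawn from the remaining part of $P$.

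We condition on everything except the coins. Let $m$ be the number of active indices, and identify an outcome with the set of indices that select $Z_0$. Consider two outcomes with $\hat P\in\mathcal U$, one of which arises from the other by adding $j$ indices. By (10) and (11), their values of $\langle f_T,v_z\rangle$ differ by at least $cj/n$. So the event in (12) contains no chain with more than $1+2n\tau/c$ members.

By Erdős's theorem [6], a family of subsets of an $m$-set without a chain of more than $l$ members has at most $l\binom m{\lfloor m/2\rfloor}$ elements. The conditional probability of our event is thus at most $(1+2n\tau/c)/\sqrt{m+1}$. Since $\mathbb E(m+1)^{-1/2}\le(2\alpha n)^{-1/2}$, the integral (12) is at most $(1+2n\tau/c)/\sqrt{cn}$. □

**Proof of Proposition 1.** Let $\sigma=1$ and consider the grid $\{0,1/m,\dots,(m-1)/m\}^d$. We first interpolate arbitrary values in $[-1,1]$ on it by tensor products of univariate functions.

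For $\beta=1$ we use the functions $\operatorname{sinc}(\pi(mt-j))$. By (1), the interpolant has squared norm at most $e^{Cm}$. For $\beta>1$ we use the Lagrange polynomials multiplied by $\operatorname{sinc}(t/m)^m$ and normalized at their nodes. The Lagrange polynomials are bounded by $(m(1+|t|))^{m-1}$. As in the proof of Lemma 2, the interpolant then has squared norm at most $e^{Cm\ln(em)}$. In both cases the squared norm is at most $\lambda^{-1/4}$ if $m\le c\,\ell(\lambda)$.

Choose such an $m$ and an integer $\mathcal N'\le\mathcal N$ for which $A:=\mathcal N'm^d$ satisfies

$$c\min\{n,\mathcal N\ell(\lambda)^d\}\le A\le n .$$

Let $X_0$ be the union of $\mathcal N'$ integer translates of the grid. As the translates move apart, the Gram matrix of $X_0$ tends to a block diagonal matrix. We can therefore arrange that every function $X_0\to[-1,1]$ has an interpolant $g$ with $\|g\|_H^2\le2n\lambda^{-1/4}$. In particular $\lambda n\|g\|_H^2<1/n$.

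Let $P$ be uniform on $X_0\times Y$, so that every classifier has risk $1/2$. Let $S_x$ be the sum of the labels observed at $x$. If $S_x\ne0$ and $S_xf(x)\le0$, the total loss at $x$ exceeds its minimum by at least $1/n$. Comparing $f_T$ with the interpolant of the pointwise minimizers shows that $f_T$ follows every strict majority. Hence

$$\mathcal R_P(f_T)-\hat{\mathcal R}_T(f_T)=\frac1{2n}\sum_{x\in X_0}|S_x| .$$

Finally, $\mathbb ES_x^2=n/A$ and $\mathbb ES_x^4\le4(n/A)^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\frac12\sqrt{n/A}$, and the assertion follows. □

**Proof of Proposition 2.** Let $e_0$, $e_1$, $e_n^\pm$ and $e_{n,j}$, $n\in\mathbb N$, $1\le j\le n^3$, be orthonormal vectors. Let $X$ consist of $e_0$, $e_1$ and the points

$$x_n^\pm:=e_1\pm n^{-1/4}e_0+n^{-3}e_n^\pm,\qquad x_{n,j}:=e_0+n^{-1}e_{n,j} .$$

The set $X$ is compact, and we equip it with the linear kernel. Suppose that a finite signed measure $\nu$ satisfies $\int x\,d\nu=0$. Then it vanishes at every point that has a coordinate of its own, and hence also at $e_0$ and $e_1$. By the Hahn–Banach theorem the kernel is universal.

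Let $P_n$ give mass $1/4$ to each of $(x_n^+,1)$ and $(x_n^-,1)$, and spread the rest uniformly over the pairs $(x_{n,j},y)$. With probability tending to $1$, no $x_{n,j}$ is sampled twice. Let $\sum'$ denote summation over the samples with inputs $x_{n,j}$, and consider

$$w:=\alpha_+x_n^++\alpha_-x_n^-+\frac4n{\sum}'y_ix_i ,$$

where $\alpha_\pm$ are determined by $\langle w,x_n^\pm\rangle=1$. Put $w_0:=\langle w,e_0\rangle$ and $\xi:=\frac4n\sum'y_i$. Then

$$\alpha_++\alpha_-=\frac1{1+n^{-6}/2},\qquad w_0=\xi+n^{-1/4}(\alpha_+-\alpha_-),\qquad2n^{-1/4}w_0=-n^{-6}(\alpha_+-\alpha_-).$$

Since $\xi$ is of order $n^{-1/2}$ in probability, we get $\alpha_\pm\to1/2$ in probability. Moreover $|w_0|\le n^{-5}$ with probability tending to $1$. The sampled points $x_{n,j}$ then have margins $y_iw_0+4n^{-3}\in(0,1)$.

If $x_n^\pm$ is sampled $n_\pm$ times, then $4n_\pm/n\to1$ in probability. So with probability tending to $1$ we also have $0\le\alpha_\pm\le4n_\pm/n$. Thus $w$ satisfies the Kuhn–Tucker conditions of the 1-SMC with $\lambda=1/8$, and $f_T=\langle w,\cdot\rangle$. This function classifies all samples correctly and has risk $1/4$. □
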